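# On the Stability of Nonperiodic Optimal Policies in Finite Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best first action for reaching a target within $k$ steps can depend on $k$ nonperiodically. The known examples rest on exact equalities between transition probabilities. We show that such equalities are unnecessary. Every finite Markov decision process with rational data can be simulated, with polynomial overhead, by a graph of reliable moves and coins whose biases an adversary chooses separately in $[0.01,0.99]$. Nonperiodicity and EXPTIME-hardness therefore survive large perturbations of the probabilities. In contrast, if every action may leave the state unchanged, then for almost all probabilities the optimal first actions are ultimately constant.

## 1 Introduction

### 1.1

Consider a totally observed Markov decision process (MDP) in which a target must be reached from a vertex $s$ within $k$ steps with maximum probability. Let $D_k(s)$ be the set of optimal first actions. Beauquier, Burago, de Rougemont and Slissenko [BBRS05, Theorem 3] show that the sequence $D_k(s)$ need not be ultimately periodic.

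In their example the first action selects one of two cycles with identical transition probabilities. The main terms of the two values cancel, and a complex eigenvalue decides the comparison. If one cycle is made slightly better than the other, the sequence becomes ultimately constant.

The deviation probabilities of a robot do not satisfy exact equations. So we ask: *is nonperiodicity an accident that disappears when the probabilities on a given graph are chosen generically?*

There are reasons to expect so. For discounted rewards, optimal first actions ultimately belong to optimal stationary policies [Sha68], so persistent oscillation requires a tie. For reachability with generic positive probabilities, one stationary policy overtakes the other stationary policies at long horizons [AFPS19].

The known negative results concern specially chosen probabilities. They include Bather's early examples [Bat73], the long periods found in [CI12], and the EXPTIME-completeness of finding an optimal first action for a binary horizon [BKNPS19]. The closest result on perturbations that we know is due to Christ and Yannakakis [CY23]. They prove lower bounds for policy iteration that withstand perturbation of the data. Those bounds concern particular algorithms for problems solvable in polytime.

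We show that the answer is no. An optimal policy can use one coin at different times for different purposes. This creates exact equalities, whatever the bias of the coin, and these suffice to simulate any MDP.

### 1.2

Section 2 defines first actions and perturbations.

Section 3 contains the main result, a simulation of an arbitrary MDP that does not depend on the probabilities of the simulating graph. It strengthens the nonperiodicity theorem of [BBRS05] and the hardness theorem of [BKNPS19] from one choice of probabilities to all choices bounded away from 0 and 1. It also gives an undecidable problem that stays undecidable under these perturbations.

These perturbations keep the set of possible transitions fixed. Section 4 shows that some such restriction is necessary: once every action can cause a delay, the sequences $D_k$ are generically ultimately constant.

## 2 Main Notions

### 2.1 MDP-graphs and First Actions.

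An *MDP-graph* has a finite set $V$ of vertices, a nonempty finite set $A_v$ of actions at each vertex, and a set $T$ of absorbing targets. Action $\alpha$ leads from $v$ to $w$ with probability $\rho(vw,\alpha)$. We write $p_k(v)$ for the maximum probability of reaching $T$ from $v$ within $k$ steps, and $p_\infty(v)$ for its limit. An *M-policy* chooses one action at each vertex.

To treat several criteria together, take costs $\kappa(v,\alpha)\ge0$, a discount $\omega\in(0,1]$ and a terminal cost $f:V\to\{0,1\}$. Put

$$Q_0(v,\alpha)=f(v),\qquad Q_{k+1}(v,\alpha)=\kappa(v,\alpha)+\omega\sum_w\rho(vw,\alpha)\min_{\alpha'\in A_w}Q_k(w,\alpha').\tag{1}$$

For $k\ge1$, let $D_k(v)$ be the set of actions minimizing $Q_k(v,\cdot)$.

The *reliability* criterion is the case where $\kappa=0$, $\omega=1$ and $f$ is the indicator of $V\setminus T$. Then $\min_\alpha Q_k(v,\alpha)=1-p_k(v)$. Maximizing an expected reward $r$, discounted or not, is the case $f=0$, $\kappa=\max r-r$. Unless costs are mentioned, the criterion is reliability.

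### 2.2 Patterns and Valuations.

A *pattern* specifies the vertices, targets and actions, and the possible successors of each action. A *valuation* gives each action a probability distribution with exactly that support. The valuations of a pattern form a product of open simplices, which we equip with Lebesgue measure.

A pattern is *simple* if every vertex is of one of two kinds (cf. [BBRS05, 2.3]):

- a *reliable vertex*, where every action has one successor;
- a *coin*, which has one action with two successors.

A *$\delta$-valuation* of a simple pattern is a valuation in which both probabilities of every coin are at least $\delta$. No relation between different coins is required.

A pattern is *lazy* if every action at every vertex $v$ has $v$ among its successors.

## 3 Simulation with Unknown Probabilities

### 3.1 The Simulation Theorem.

**Theorem 1** *Let $G$ be an MDP-graph with rational probabilities, costs and discount, let $s$ be a vertex of $G$, and let $\delta\in(0,1/2)$ be rational. In time polynomial in the input size and $1/\delta$ one can construct a simple pattern $\Gamma$, a vertex $s'$ of $\Gamma$ with the same actions as $s$, and positive integers $P,R$ such that*

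$$D^{\Gamma}_{Pk+R}(s')=D^G_k(s)$$

*for every $k\ge1$ and every $\delta$-valuation of $\Gamma$. The criterion in $\Gamma$ is reliability.*

In the corollaries, $\delta$ is any fixed rational number in $(0,1/2)$.

**Corollary 1** *There are a simple pattern and a vertex $s'$ such that, for every $\delta$-valuation, $D_k(s')$ is not ultimately periodic.*

**Corollary 2** *Given a simple pattern, a vertex $s'$, an action $\alpha$ and a binary integer $k$, it is EXPTIME-hard to distinguish the following cases:*

- *$\alpha\in D_k(s')$ for every $\delta$-valuation;*
- *$\alpha\in D_k(s')$ for no $\delta$-valuation.*

In particular, drawing the biases at random from $[\delta,1-\delta]$ does not make the problem easier.

**Corollary 3** *Given a simple pattern, $s'$, $\alpha$, $P$ and $R$, it is undecidable whether $\alpha\in D_{Pk+R}(s')$ for all $k\ge1$, even under the promise that the answer is the same for all $\delta$-valuations.*

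We derive these statements in subsection 3.5 from a proposition about circuits. A *circuit* has gates $+$ and $\min$ and the constant $0$. The connection between value iteration and iterated circuits is also the basis of [BKNPS19].

**Proposition 1** *Let a circuit compute a map $\Phi:\mathbb N^n\to\mathbb N^n$, let $X_0\in\{0,1\}^n$, and let $I$ be a nonempty set of coordinates. In time polynomial in the input size and $1/\delta$ one can construct a simple pattern, a vertex $s'$ with action set $I$, and positive integers $P,R$ such that*

$$D_{Pk+R}(s')=\operatorname*{argmin}_{i\in I}\ \Phi^k(X_0)_i$$

*for every $k\ge1$ and every $\delta$-valuation.*

### 3.2 Programs with Two Unknown Weights.

A *program* has registers $1,\dots,N$, an initial vector $x_0\in\{0,1\}^N$, and a pair $(J_1(j),J_2(j))$ of nonempty sets of registers for each $j$. Its run with weights $a_1,a_2>0$ is

$$x_{n+1}(j)=a_1\min_{i\in J_1(j)}x_n(i)+a_2\min_{i\in J_2(j)}x_n(i).\tag{2}$$

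Unknown weights are harmless if all registers share them. The next lemma adapts von Neumann's method of removing the bias of a coin [vN51].

**Lemma 1** *From $\Phi$ and $X_0$ one can construct in polytime an integer $d\ge1$ and a program whose registers include the coordinates of $\Phi$, such that*

$$x_{2dk}(i)=(a_1a_2)^{dk}\,\Phi^k(X_0)_i$$

*for all weights, all $k$ and all coordinates $i$.*

**Proof.** Insert copying gates to arrange the circuit in $d$ layers, and identify its outputs with its inputs. Take one register per gate, and a register $*$ with pair $(\{*\},\{*\})$. Start with $X_0$ in the last layer and zero elsewhere.

A sum, a minimum and a copy are given by the pairs $(\{i\},\{i'\})$, $(\{i,i'\},\{*\})$ and $(\{i\},\{*\})$. With weights $1,1$, the last layer holds $\Phi^k(X_0)$ at time $dk$.

Now add two registers $j',j''$, initially zero, for each $j$. Give $j'$, $j''$ and $j$ the respective pairs

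$$(\{*\},J_1(j)),\qquad (J_2(j),\{*\}),\qquad(\{j'\},\{j''\}).$$

Register $*$ remains zero. On the old registers, two steps of the new program perform one old step with weights $1,1$ and multiply the result by $a_1a_2$. □

The main difficulty remains: a graph with unrelated coins must apply the *same* two weights to all registers.

### 3.3 Networks.

A *network* has finitely many nodes, each with a nonempty set of entering *arcs*. An arc consists of one, two or three *terms* $(u,\Delta,g)$, where $u$ is a node, $\Delta\ge1$ is an integer *delay*, and $g$ is a *gain*. The *signal* at a node $v$ is $z_t(v)=1$ for $t<0$, and

$$z_t(v)=\min_{\text{arcs entering }v}\ \sum_{(u,\Delta,g)\text{ in the arc}}g\,z_{t-\Delta}(u)\qquad(t\ge0).\tag{3}$$

We prescribe only the *length* of each gain. A gain of length $\ell$ is an unknown product of $\ell$ numbers from $[\delta,1-\delta]$, so length $0$ means gain $1$. In an arc with several terms all lengths must be at least $3$.

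**Lemma 2** *Let the integer $L$ exceed all lengths in a network. There is a simple pattern, constructible in time polynomial in $L$, the delays and the number of arcs, in which the nodes are reliable vertices and their entering arcs are their actions. Every $\delta$-valuation determines gains of the prescribed lengths such that, for $t\ge0$,*

$$1-p_{(t+1)L}(v)=z_t(v),$$

*and $D_{(t+1)L}(v)$ is the set of minimizing arcs in (3).*

**Proof.** Add a target. For an arc entering $v$ with one term $(u,\Delta,g)$ of length $\ell$, make a path of $\Delta L$ edges from $v$ to $u$. Its first $\ell$ inner vertices are coins, which either continue along the path or lead to the target. Its other inner vertices have one reliable action.

For an arc with several terms, let one or two initial coins branch among the paths of the terms. These coins count towards the lengths.

All coins of an arc are passed within $L$ steps. Let $g$ be the probability of following the path of a given term past its coins. From horizon $(t+1)L$, the process then either arrives at $u$ with $(t-\Delta+1)L$ steps left or runs out of time. By induction on $t$, its optimal failure probability is $z_{t-\Delta}(u)$ in both cases. Thus each sum in (3) is the failure probability of the corresponding action. □

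### 3.4 Proof of Proposition 1.

Take the program of Lemma 1, with $N\ge2$ registers.

The idea is as follows. A clock supplies rapidly decreasing values, so that the minima in (3) ignore the remains of earlier computations. If $N$ numbers each travel once around a ring of $N$ unknown gains, all are multiplied by the same product. They also all cross one distinguished arc, where data can be added to them with a common weight. Rings of very different speeds can exchange their contents without collisions. We use two rings for the two minima in (2) and a third for their sum.

**Scales.** Put

$$H=N+1,\qquad \Theta=2H^3,\qquad M=2\Theta+4,\qquad K=M\lceil\delta^{-2}\rceil,\qquad \varepsilon_r=\delta^{K^r}.$$

A gain has *rank* $r$ if its length is $K^r$. We use ranks $0,\dots,8$. Since $(1-\delta)^{\lceil\delta^{-2}\rceil}\le\delta$, a gain $g$ of rank $r\ge1$ satisfies

$$\varepsilon_r\le g\le\varepsilon_{r-1}^M.\tag{4}$$

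For $r=1,2,3$ put $h_r=H^{r-1}$ and $\tau_r=Nh_r+H^3$. Note that $N(h_1+h_2+h_3)<H^3$.

**Construction of the rings.** For $r=1,2,3$, ring $r$ has nodes $(r,1),\dots,(r,N)$.

- A *ring arc* goes from $(r,j)$ to the cyclically next node. It has delay $h_r$ and a gain $\beta_{r,j}$ of rank $r$. The arc from $(r,N)$ to $(r,1)$ is the *closing arc*.
- *Links* are arcs of gain $1$ and delay $H^3$. For $r=1,2$ there is a link from $(3,i)$ to $(r,j)$ whenever $i\in J_r(j)$, and a link from $(r,j)$ to $(3,j)$ for every $j$.
- If ring $r$ has links to ring $r'$, the closing arc of ring $r'$ gets an additional term, called a *tap*. It reads the node $(r',N)$, has a gain $b_{rr'}$ of rank $8$, and has delay
$$\big((r'-r)\bmod3\big)\Theta-\tau_r+h_{r'}.$$

Write $\mu_{r,j}=\beta_{r,j}\cdots\beta_{r,N-1}$, with $\mu_{r,N}=1$. Put $\xi=\varepsilon_3^\Theta$, a lower bound for every product of at most $\Theta$ ring gains.

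**Construction of the inputs.** Add the following nodes, each with one arc.

| Node | Arc |
|---|---|
| $\bot$ | $(\bot,1,1)$ |
| $o_1$ | $(\bot,1,\eta)$ |
| $o_0$ | $(o_1,1,\theta)$ |
| $w$ | $(w,3\Theta,\gamma)$ |
| $w_r$, for $r=1,2,3$ | $(w,r\Theta-1,\gamma_r)$ |

Here $\gamma_1=1$, and $\theta,\gamma_2,\gamma_3,\eta,\gamma$ have ranks $0,4,5,6,7$ respectively. Define the *levels*

$$c_{-1}=\gamma_3,\qquad c_0=\theta\eta,\qquad c_{3n+r}=\gamma_r\gamma^{n+1}\quad(n\ge0,\ r=1,2,3).$$

The ratios of consecutive levels are $\theta\eta/\gamma_3$, $\gamma/(\theta\eta)$, $\gamma_2$, $\gamma_3/\gamma_2$ and $\gamma/\gamma_3$. By (4), each lies between $\varepsilon_7$ and $\varepsilon_3^{M-2}$. Hence

$$\varepsilon_7c_m\le c_{m+1}\le\delta^2\xi^2c_m\qquad(m\ge-1).\tag{5}$$

Every node of ring $r$ receives the *clock arc* $(w_r,1,1)$. Its value is at least $c_{-1}$ before time $r\Theta$. It equals $c_{3n+r}$ for $(3n+r)\Theta\le t<(3n+r+3)\Theta$.

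Put

$$y_0(i)=\theta\eta+(1-\theta)\eta\,x_0(i).$$

For $r=1,2$, the node $(r,j)$ also receives a *load arc*. This is $(o_1,\tau_3,1)$ if $\min_{J_r(j)}x_0=1$, and $(o_0,\tau_3-1,1)$ otherwise. Its value is at least $\delta\ge c_{-1}$ before time $\tau_3$, and equals $\min_{J_r(j)}y_0$ from then on.

**The intended computation.** For $n\ge0$ and $r=1,2$ define

$$y_{3n+r}(j)=\mu_{r,1}\Big(\beta_{r,N}\,c_{3n+r}+b_{3r}\min_{i\in J_r(j)}y_{3n}(i)\Big),\tag{6}$$

$$y_{3n+3}(j)=\mu_{3,1}\Big(\beta_{3,N}\,c_{3n+3}+b_{13}\,y_{3n+1}(j)+b_{23}\,y_{3n+2}(j)\Big).\tag{7}$$

*Phase* $m\ge0$ consists of the times $m\Theta\le t<(m+1)\Theta$. Its *active ring* is the ring $r\equiv m\pmod 3$.

**Claim 1** *We have $y_m(j)\le c_m/\delta$ for all $m\ge0$. If $m\ge1$ and $r$ is active, then $y_m(j)\le2\mu_{r,1}\beta_{r,N}c_m$.*

**Proof.** For $m=0$, use $\eta\le c_0/\delta$. For $m\ge1$, induction, (4) and (5) bound the sum of the $b$-terms inside the brackets by

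$$2\varepsilon_7^M\cdot\frac{c_m}{\delta\varepsilon_7^2}\le\varepsilon_7^{M-4}c_m\le\beta_{r,N}c_m .$$

This gives the second inequality, which implies the first. □

**Routes.** Consider a ring node at a time in phase $m$. Unfold (3) backwards along ring arcs and links, until reaching a clock arc, a load arc, or a time before $m\Theta$. Do not unfold the taps, but treat their values as given nonnegative numbers.

Increasing affine maps commute with minima. So the signal is the least value of the *routes* obtained in this way. A route contains at most $\Theta$ ring arcs. Its value is its starting value times the product of its ring gains, plus nonnegative contributions from taps.

For $m\ge1$, call a route *fresh* if it starts with a clock arc of the active ring. For $m=0$, call it fresh if it starts with a load arc at time $\tau_3$ or later. All other routes are *stale*.

**Claim 2** *In phase $m$, all ring signals are at least $\xi c_m$, and all stale routes have value at least $c_m/\delta^2$.*

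**Proof.** Use induction on $m$. Ring signals before time $m\Theta$ are at least $\xi c_{m-1}$; for $m=0$ they equal $1$. A clock or load arc that starts a stale route has value at least $c_{m-1}$. By (5), a stale route therefore has value at least $\xi^2c_{m-1}\ge c_m/\delta^2$. A fresh route starts with at least $c_m$, so its value is at least $\xi c_m$. □

**Claim 3** *Let $r$ be active in phase $m$.*

*(a) If $m\ge1$, then $z_t(r,i)=y_m(i)$ at $t=m\Theta+Nh_r$.*

*(b) If ring $r$ has links to ring $r'$, then at $t=m\Theta+\tau_r+(N-j)h_{r'}$,*

$$z_t(r',N)=\mu_{r',j}\min\{y_m(i):(r,i)\text{ is linked to }(r',j)\}.$$

**Proof.** All these times lie in phase $m$. We use induction on $m$. Call the following fresh routes *regular*.

- In (a): start at $(r,i)$ at time $m\Theta$ and make one full turn of ring $r$.
- In (b) with $m\ge1$: make such a turn, follow a link to $(r',j)$, and take the $N-j$ ring arcs to $(r',N)$.
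- In (b) with $m=0$: start with the load arc of $(r',j)$ at time $\tau_3$ and take these $N-j$ arcs.

We first compute their values. A full turn from $(r,i)$ completes the closing arc at time $m\Theta+(N-i+1)h_r$. The tap associated with the links from a ring $r''$ then reads $(r,N)$ at time

$$m''\Theta+\tau_{r''}+(N-i)h_r,\qquad m''=m-\big((r-r'')\bmod3\big).$$

Here $0\le m''<m$, and $r''$ is active in phase $m''$. So the value read is given by (b). It contains the factor $\mu_{r,i}$, as does the value $\mu_{r,i}c_m$ that the route brings to $(r,N)$. The remaining $i-1$ arcs of the turn change this factor into $\mu_{r,1}$. By (6) and (7), the turn ends with value $y_m(i)$.

The last $N-j$ arcs in (b) do not include a closing arc. Thus the least value of a regular route is the one claimed.

Fix the node and the time. All regular routes to them have the same product $\pi\le1$ of ring gains. By Claim 1 their values are at most $\pi c_m/\delta$. By Claim 2 they beat all stale routes.

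Now take a fresh route that is not regular, with product $\pi'$. Its value is at least $\pi'c_m$, so it suffices to prove $\pi\le\delta^2\pi'$.

In (a), and when $m=0$, the route has less than $H^3$ time available and uses no link. In the remaining case it must change rings and has time for only one link. So it visits the same rings as the regular routes.

Let $n_q$ and $n'_q$ count the arcs of ring $q$ on a regular route and on this route. Regular routes start as early as a fresh route can, so

$$\sum_q n'_qH^{q-1}\le\sum_q n_qH^{q-1}.$$

If $n'=n$, the route would be regular. Let $q$ be the largest index with $n'_q\ne n_q$. Since $n_1,n_2,n_3\le H-1$, the inequality forces $n'_q<n_q$.

In rings of index at least $q$, our route uses only arcs of the regular routes, each at most once. Indeed, a full turn contains all $N$ arcs of ring $r$, and in ring $r'$ both routes end at $(r',N)$. Our route misses at least one of these arcs in ring $q$. Its gains in lower rings have product at least $\varepsilon_{q-1}^\Theta$. By (4),

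$$\pi/\pi'\le\varepsilon_{q-1}^{M-\Theta}\le\delta^2.\qquad\square$$

**Reading the result.** Put

$$a_1=\mu_{3,1}b_{13}\mu_{1,1}b_{31},\qquad a_2=\mu_{3,1}b_{23}\mu_{2,1}b_{32}.$$

Substituting (6) into (7) shows that $y_{3n}$ obeys (2) with these weights, up to an additive term independent of $j$. Therefore

$$y_{3n}(j)=C_n+(1-\theta)\eta\,x_n(j),$$

where $C_n$ does not depend on $j$.

Add a node $s'$ with an arc $((3,i),1,1)$ for each $i\in I$. By Claim 3(a), for $n\ge1$ its minimizing arcs at time $3n\Theta+Nh_3+1$ are the $i\in I$ that minimize $x_n(i)$.

Take $n=2dk$ and $L=K^8+1$. Lemmas 1 and 2 give the proposition with

$$P=6d\Theta L,\qquad R=(Nh_3+2)L.$$

The network has $O(N^2)$ arcs, its delays are $O(N^3)$, and $L$ is polynomial in $N$ and $1/\delta$. □

### 3.5 Proofs of Theorem 1 and the Corollaries.

**Proof of Theorem 1.** Let $B$ be a common denominator of all $\kappa(v,\alpha)$ and $\omega\rho(vw,\alpha)$. Let $X_k$ consist of the numbers $B^kQ_k(v,\alpha)$ and one more coordinate $B^k$. Then $X_0$ is a 0–1 vector.

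By (1), $X_{k+1}=\Phi(X_k)$, where $\Phi$ is built from minima and linear combinations with nonnegative integer coefficients. Repeated doubling gives a circuit of polynomial size for $\Phi$. Apply Proposition 1 to the coordinates $(s,\alpha)$. □

**Proof of Corollary 1.** We use a reduced form of the example in [BBRS05]. A vertex $v_i$, $i\in\mathbb Z/3\mathbb Z$, stays in place with probability $1/4$ and otherwise moves to $v_{i+1}$. The vertex $s$ has reliable actions leading to $v_0$ and $v_1$. Let $\kappa=0$, $\omega=1$, and let $f$ be the indicator of $v_0$.

At horizon $k+1$, the costs of the two actions differ by

$$\tfrac23\operatorname{Re}\big((1-\zeta)\lambda^k\big),\qquad \zeta=e^{2\pi\sqrt{-1}/3},\quad\lambda=\tfrac{1+3\zeta}4 .$$

The argument $\varphi$ of $\lambda$ satisfies $2\cos2\varphi=-13/7$. This is not an algebraic integer, so $\varphi/\pi$ is irrational. The difference thus takes both signs infinitely often along every arithmetic progression, and $D_k(s)$ is not ultimately periodic.

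Apply Theorem 1. An ultimately periodic sequence remains so along the progression $Pk+R$, which proves the corollary. □

**Proof of Corollary 2.** By [BKNPS19], the following problem is EXPTIME-complete: given an MDP with rational probabilities, rewards and discount, a vertex, an action and a binary horizon, decide whether that action is an optimal first action. Theorem 1 gives the reduction, since $Pk+R$ has polynomial binary length. □

**Proof of Corollary 3.** Consider a two-counter machine started with zero counters, whose halting state is absorbing. Encode a configuration by its counters and the indicators $u_q$ of its states.

If state $q$ tests a counter $c$, the two branches have indicators $\min(u_q,c)$ and $u_q-\min(u_q,c)$. So one step of the machine is computed using $+$, $-$ and $\min$. Remove subtraction by representing each integer as $x^+-x^-$ and using

$$\min(x,y)=\min(x^++y^-,\,y^++x^-)-(x^-+y^-).$$

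Apply Proposition 1 to the two coordinates $u^+,u^-$ that represent the indicator of the halting state. The action $u^+$ is optimal at all horizons $Pk+R$ exactly when the machine never halts. □

## 4 Lazy Patterns

### 4.1 Generic Stabilization.

The preceding construction relies on paths whose traversal times are exact. Uncertain durations change the answer.

**Theorem 2** *For every lazy pattern there is an open set of valuations, of full measure, on which all sequences $D_k(v)$ are ultimately constant.*

No connectivity is assumed. In particular, every MDP-graph can be given ultimately constant first actions by an arbitrarily small perturbation that may add loops. The proof groups vertices by their rate of convergence, as is customary for products of nonnegative matrices in dynamic programming [RW82], [Zij83].

### 4.2 Proof of Theorem 2.

**The exceptional valuations.** For $Y\subseteq V\setminus T$ and a choice $\sigma$ of actions on $Y$, put $P_\sigma=(\rho(vw,\sigma(v)))_{v,w\in Y}$. Call $(Y,\sigma)$ a *block* if this matrix is irreducible. Below, "radius" means spectral radius. We impose two conditions.

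(i) Different blocks do not have the same radius $\lambda<1$.

(ii) If $P_\sigma$ has a positive eigenvector $c$, unique up to scaling, with eigenvalue $\lambda<1$, then $\sum_{w\in Y}\rho(vw,\alpha)c(w)\ne\lambda c(v)$ for all $v\in Y$ and $\alpha\ne\sigma(v)$.

To see that they hold almost everywhere, vary one loop probability $q=\rho(vv,\alpha)$ and rescale the other probabilities of that action proportionally. For a fixed positive vector $c$, the expression

$$\sum_{w\in Y}\rho(vw,\alpha)c(w)-\lambda c(v)$$

is affine in $q$ and is nonzero at $q=1$. So each instance of (ii) fails for at most one $q$.

For (i), choose a pair $(v,\alpha)$ used by just one of the two blocks. Suppose both radii equal $\lambda<1$ at some $q$, and let $c$ be the Perron vector of that block. At any other $q$, the vector $P_\sigma c-\lambda c$ has exactly one nonzero coordinate. Multiplying by the positive left Perron vector shows that the radius is no longer $\lambda$. The other block is unchanged.

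An action whose only successor is $v$ causes neither kind of failure. By Fubini's theorem the exceptional set is null. It is semialgebraic, so its closure is also null. Fix a valuation outside this closure.

**Rates of convergence.** Only the set $W=\{v\notin T:p_\infty(v)>0\}$ needs attention, since elsewhere all actions are always optimal. Put $e_k=p_\infty-p_k$. It vanishes outside $W$, and on $W$

$$e_{k+1}(v)=\min_\alpha\Big(g(v,\alpha)+\sum_{w\in W}\rho(vw,\alpha)e_k(w)\Big),$$

where $g(v,\alpha)=p_\infty(v)-\sum_w\rho(vw,\alpha)p_\infty(w)\ge0$.

Laziness gives $e_k>0$ on $W$. Since $e_k\to0$, actions with $g>0$ are ultimately not optimal. Discard them.

For $v\in W$, let $\lambda(v)$ be the least radius of a remaining M-policy on the part of $W$ that it can reach from $v$. Laziness gives $\lambda(v)>0$. There is an M-policy attaining $p_\infty$ at all vertices [BBRS05, Theorem 1]. It uses only remaining actions and can reach $T$ from all of $W$, so $\lambda(v)<1$. Following a policy that attains $\lambda(v)$ gives

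$$e_k(v)=O(\nu^k)\quad\text{for every }\nu>\lambda(v).\tag{8}$$

Suppose two subsets of $W$ are each closed in $W$ under a policy of radius at most $\lambda$. Use the first policy on the first set and the second on the rest of the union. The resulting matrix is block triangular and has radius at most $\lambda$. Hence a single policy has this property on all of $\{v:\lambda(v)\le\lambda\}$.

We prove by downward induction over the values $\lambda$ that, on $Y=\{v:\lambda(v)=\lambda\}$, the ratio $e_k(v)/\lambda^k$ has a positive limit and $D_k(v)$ is ultimately constant. By (8) and the induction hypothesis, an action that can lead from $Y$ to a vertex of larger rate is ultimately not optimal. Discard these actions too.

**The limiting policy.** Call a policy on $Y$ *good* if its radius is at most $\lambda$. Good policies exist by the preceding construction.

Under a good policy, every $v\in Y$ can reach a strongly connected component of radius $\lambda$ in $Y$. Otherwise, combining the policy with one for the vertices of smaller rate would give $\lambda(v)<\lambda$.

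By (i), this component $C$ and its actions are the same for all good policies. It is closed in $Y$, because all vertices of $Y$ can reach it. All other components have smaller radius. Consequently each good $\sigma$ has a positive eigenvector $c_\sigma$ with eigenvalue $\lambda$, unique up to scaling. Normalize these vectors to agree on $C$.

Choose a good $\sigma$ minimizing $\sum_vc_\sigma(v)$, and write $c=c_\sigma$. Put

$$S_\alpha(v,w)=\frac{\rho(vw,\alpha)\,c(w)}{\lambda\,c(v)}\qquad(v,w\in Y).$$

The rows selected by $\sigma$ form a stochastic matrix $S$. We claim that every other row has sum greater than $1$.

By (ii) the sum is not $1$. Suppose it is smaller, and switch $\sigma$ to that action at $v$. The new policy $\sigma'$ satisfies $P_{\sigma'}c\le\lambda c$, strictly at $v$. So $\sigma'$ is good, and $v\notin C$. On $Y\setminus C$ the matrix $\lambda\mathrm{Id}-P_{\sigma'}$ has a nonnegative inverse. It follows that $c_{\sigma'}\le c$ and $c_{\sigma'}\ne c$, contrary to the choice of $\sigma$.

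**Convergence.** Put $u_k(v)=e_k(v)/(\lambda^kc(v))$ on $Y$. For large $k$,

$$u_{k+1}(v)=\min_\alpha\Big(\sum_{w\in Y}S_\alpha(v,w)u_k(w)+E_k(v,\alpha)\Big).\tag{9}$$

The errors come from vertices of smaller rate. By (8), they are nonnegative and $O(\vartheta^k)$ for some $\vartheta<1$. In particular, $\min u_k$ is ultimately nondecreasing.

The matrix $S$ has the single recurrent class $C$, which is aperiodic by laziness. Let $\chi$ be its stationary distribution. By (9),

$$u_{k+j}\le S^ju_k+O(\vartheta^k)$$

uniformly in $j$. Hence $U=\limsup_k\max u_k$ is finite, and letting $j\to\infty$ gives $U\le\chi u_k+O(\vartheta^k)$. Since $\chi$ is positive on $C$, we obtain $u_k\to U$ on $C$.

Let $\underline u(v)=\liminf_ku_k(v)$ and $m=\min\underline u>0$. By (9),

$$\underline u(v)\ge\min_\alpha\sum_wS_\alpha(v,w)\underline u(w).$$

If $\underline u(v)=m$, the minimum must be attained at $\sigma(v)$, and $\underline u=m$ at all $S$-successors of $v$. The set $\{\underline u=m\}$ therefore meets $C$. Thus $m=U$, and $u_k\to U>0$ throughout $Y$.

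In (9), the expression for $\sigma(v)$ tends to $U$, while every other expression has a larger limit. So $D_k(v)=\{\sigma(v)\}$ for all large $k$. □

**Remark.** The pattern in Corollary 1 depends on $\delta$ and uses reliable moves. We do not know whether one pattern can be nonperiodic for all its valuations, or whether stable nonperiodicity is possible when every action outside the target has at least two successors.
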